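# A short proof of the convergence rate of regularized ranking algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriukova, Pereverzyev and Tkachenko bounded the error of ranking algorithms generated by a general regularization scheme, assuming that the index function in the source condition is a product of a Lipschitz function and an operator monotone function. We give a short, self-contained proof of their theorem. Such a product is itself Lipschitz, so no perturbation theory of operator monotone functions is needed, and all the randomness is controlled by one application of Hoeffding's inequality. The proof gives smaller constants, needs no lower bound on the regularization parameter, and extends to every index function covered by the qualification. An example shows that a factor omitted from one constant in the original statement has to be restored.

*Keywords:* Ranking, convergence rate, source condition, covariance operator

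## 1. Introduction

A ranking algorithm uses rated examples to learn a function whose values order new inputs. For the pairwise least squares loss in a reproducing kernel Hilbert space (RKHS), this task leads to an ill-posed linear equation with a non-negative operator. Lavrentiev regularization of that equation was analyzed in [1], and spectral cut-off in [2]. Kriukova, Pereverzyev and Tkachenko [3] treated general regularization schemes under general source conditions. For Hölder smoothness $r$ and sample size $m$, they improved the known rate from $m^{-r/(2r+3)}$ to $m^{-r/(2r+2)}$.

Their argument follows the one developed for regression in [4]. The index function is written as $\phi=\vartheta\psi$, with $\vartheta$ Lipschitz and $\psi$ operator monotone, and each factor is handled by its own perturbation theorem. The sampling errors are double sums of dependent terms. They are estimated by two applications of a concentration inequality for Hilbert space valued functions of independent variables.

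Both parts can be shortened. First, the slope of $\psi$ at $t$ is at most of order $1/t$, while $\vartheta(t)\le t$. Hence $\phi$ is Lipschitz and need not be split. Second, the double sums are sample covariances, so all of them can be read off from the sample mean of one bounded random vector. The resulting proof uses only the spectral theorem for compact operators and elementary inequalities. Every auxiliary statement is proved below.

Section 2 recalls the setting and the theorem of [3], and discusses related proofs. Section 3 contains the new proof. Section 4 illustrates the role of one of the constants.

## 2. Problem Setting and Previous Work

Let $\rho$ be a probability measure on $Z=X\times[0,M]$, where $X$ is a compact metric space, and let $\rho_X$ be its marginal on $X$. From independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with law $\rho$, one wants to recover the target function $f_\rho(x)=\mathbb E[y\mid x]$, which minimizes the pairwise least squares risk. We write $\mathbb E_m$ for the average over the sample.

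Let $\mathcal H_K$ be the RKHS of a continuous kernel $K\ne0$ on $X$; it is separable. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, and $\|\cdot\|_{HS}$ is the norm of the Hilbert space $HS$ of Hilbert–Schmidt operators on $\mathcal H_K$. The operator $u\otimes v=\langle\cdot,v\rangle u$ has $\|u\otimes v\|_{HS}=\|u\|\|v\|$.

The ranking operator and its empirical version are

$$
Lf=\int_X\int_X f(x)(K_x-K_{\bar x})\,d\rho_X(x)\,d\rho_X(\bar x),\qquad L_{\mathbf x}=\frac1{m^2}S_{\mathbf x}^*DS_{\mathbf x},
$$

where $S_{\mathbf x}f=(f(x_i))_{i=1}^m$, $S_{\mathbf x}^*c=\sum_ic_iK_{x_i}$ and $D=m\mathbf I-\mathbf 1\mathbf 1^T$. With $\mathbf y=(y_i)_{i=1}^m$, the algorithms under study are

$$
f_{\mathbf z}^\lambda=g_\lambda(L_{\mathbf x})\,\frac1{m^2}S_{\mathbf x}^*D\mathbf y .
$$

Here $\{g_\lambda\}$ is a regularization family on $[0,a]$ with qualification $p>0$. We use only the following properties, in which $r_\lambda(t)=1-tg_\lambda(t)$:

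$$
|g_\lambda(t)|\le\frac{\gamma_{-1}}\lambda,\qquad |r_\lambda(t)|\le\gamma_0,\qquad t^p|r_\lambda(t)|\le\gamma_p\lambda^p\qquad(0<t,\lambda\le a). \tag{1}
$$

Put $\gamma=\max\{\gamma_0,\gamma_p\}$ and, for $0<\delta<1$, $c_\delta=\max\{\log\frac2\delta,1\}$.

An *index function* is a non-decreasing function $\phi$ on $[0,a]$ with $\phi(0)=0$. It is *covered* by $p$ if $\phi(t)/t^p$ is non-increasing. The associated source set is $W_{\phi,R}=\{\phi(L)u:\|u\|\le R\}$. We say that $\phi$ is of *product form* if $\phi=\vartheta\psi$, where

- $\vartheta$ is non-decreasing and 1-Lipschitz, with $\vartheta(0)=0$;
- $\psi$ is operator monotone on $[0,a]$, with $\psi(0)=0$ and $\psi(a)\le C$.

Operator monotonicity means that $A\le B$ implies $\psi(A)\le\psi(B)$ for self-adjoint $A,B$ with spectra in $[0,a]$.

Theorem 5 of [3] assumes that $f_\rho\in W_{\phi,R}$, that $\phi$ is of product form and covered by $p$, and that

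$$
a>2\kappa^2\big(1+13c_\delta m^{-1/2}\big),\qquad 26\kappa^2c_\delta m^{-1/2}\le\lambda\le1. \tag{2}
$$

It concludes that, with confidence $1-\delta$,

$$
\|f_\rho-f_{\mathbf z}^\lambda\|\le C_1\phi(\lambda)+\frac{C_2}{\lambda\sqrt m}, \tag{3}
$$

$$
C_1=(1+c_\psi)\gamma R,\qquad C_2=26\kappa^2c_\delta\big(\gamma_0CR+\gamma_{-1}\|f_\rho\|\big)+24\gamma_{-1}\kappa c_\delta M. \tag{4}
$$

Here $c_\psi\ge 0$ is the constant in the perturbation bound $\|\psi(A)-\psi(B)\|\le c_\psi\psi(\|A-B\|)$, which [3] quotes from [5].

The last term of $C_2$ is printed in [3] without the factor $\gamma_{-1}$, although the proof there produces it. We obtain (3)–(4) in all cases, and the printed constant whenever $\gamma_{-1}\le3$. Section 4 shows that the printed constant is false for unrestricted $\gamma_{-1}$.

Later work has mainly sought sharper rates under capacity assumptions, for regression [6] and for ranking [7]; we do not pursue such rates. Two papers on regression are closest to ours in method. Blanchard, Mathé and Mücke [8] keep the factorization of $\phi$, but replace operator monotonicity by the condition that $\psi(t)/t$ is non-increasing. Gupta and Sivananthan [9] allow any index function covered by the qualification. Their proof splits $p$ into integer and fractional parts. The first is treated by a telescoping identity for powers of resolvents, and the second by the Cordes inequality and a Neumann series, which requires a lower bound on $\lambda$. The proof below needs none of these steps, and compares $L$ with $L_{\mathbf x}$ only once.

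Several of our ingredients are classical:

- Proposition 2 is the Birman–Solomyak inequality, the usual tool for Lipschitz functions of operators in learning theory. Similar eigenbasis proofs appear in [10] and in [11], where the argument is credited to Maurer.
- Lemma 3, and the use of $\cosh$ in its proof, are due to Pinelis [12].
- Testing operator monotonicity on $2\times2$ matrices goes back to Löwner [13].
- The scalar bound (9) is from [14], and the covariance form of pairwise sums is standard.

Our contribution is the reduction of the theorem to one Lipschitz estimate and one sample mean.

## 3. Error bounds for the general regularization scheme

We begin with the observation that makes the splitting of $\phi$ unnecessary.

**Proposition 1.** *An index function of product form is $2C$-Lipschitz on $[0,a/2]$.*

*Proof.* Let $0<s<t\le a/2$. Put $q=\frac{2(t-s)}{2t-s}\in(0,1)$ and $v=(\sqrt{1-q},\sqrt q)^T$. Since $\frac{1-q}s+\frac q{2t}=\frac1t$, the Cauchy–Schwarz inequality gives $t\langle v,w\rangle^2\le sw_1^2+2tw_2^2$ for $w\in\mathbb R^2$. This says that $t\,vv^T\le\operatorname{diag}(s,2t)$, and applying $\psi$ yields

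$$
\psi(t)\,vv^T\le\operatorname{diag}(\psi(s),\psi(2t))\le\operatorname{diag}(\psi(s),C).
$$

Evaluating the quadratic forms at $(1,0)^T$ and at $v$, we get

$$
(1-q)\psi(t)\le\psi(s),\qquad \psi(t)\le(1-q)\psi(s)+qC.
$$

Their sum gives $\psi(t)-\psi(s)\le\frac{qC}{2-q}=\frac{C(t-s)}t$, a bound that also holds trivially for $s=0$. As $\vartheta(t)\le t$,

$$
0\le\phi(t)-\phi(s)=\vartheta(t)\big(\psi(t)-\psi(s)\big)+\big(\vartheta(t)-\vartheta(s)\big)\psi(s)\le2C(t-s).\qquad\square
$$

The next two statements are known. We include their proofs to keep the argument complete.

**Proposition 2.** *Let $A,B$ be self-adjoint Hilbert–Schmidt operators, and let $h$ be $\ell$-Lipschitz on an interval containing their spectra. Then $\|h(A)-h(B)\|\le\ell\|A-B\|_{HS}$.*

*Proof.* Take an orthonormal basis with $Ae_j=t_je_j$. By the spectral theorem for $B$,

$$
\|(h(A)-h(B))e_j\|=\|(h(t_j)I-h(B))e_j\|\le\ell\|(t_jI-B)e_j\|=\ell\|(A-B)e_j\|.
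$$

Sum the squares over $j$ and use $\|\cdot\|\le\|\cdot\|_{HS}$. $\square$

**Lemma 3.** *Let $\eta_1,\dots,\eta_m$ be independent centered random vectors in a separable real Hilbert space, with $\|\eta_i\|\le b$. Then $\|\frac1m\sum_i\eta_i\|^2\le2b^2c_\delta/m$ with confidence $1-\delta$.*

*Proof.* Fix a vector $v$ of norm $\sigma$. Then $\|v+\eta_i\|^2\le w:=\sigma^2+b^2+2\langle v,\eta_i\rangle$. The variable $w$ lies in $[(\sigma-b)^2,(\sigma+b)^2]$, and its mean is the midpoint of this interval. For $\theta>0$ the function $\cosh(\theta\sqrt w)=\sum_n\theta^{2n}w^n/(2n)!$ is increasing and convex in $w\ge0$. Bounding it by its chord, we get

$$
\mathbb E\cosh(\theta\|v+\eta_i\|)\le\frac{\cosh(\theta(\sigma-b))+\cosh(\theta(\sigma+b))}2=\cosh(\theta\sigma)\cosh(\theta b).
$$

By independence and induction, $\mathbb E\cosh(\theta\|\sum_i\eta_i\|)\le\cosh^m(\theta b)\le e^{m\theta^2b^2/2}$. Markov's inequality with $\theta=\tau/b^2$ gives

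$$
\operatorname{Prob}\Big\{\Big\|\sum_i\eta_i\Big\|\ge m\tau\Big\}\le2e^{-m\tau^2/(2b^2)}.
$$

Take $\tau^2=2b^2c_\delta/m$. $\square$

We now return to ranking. If $w$ is a real function on $Z$ and $\mathbf w$ is the vector of its sample values, the definition of $D$ gives

$$
\frac1{m^2}S_{\mathbf x}^*D\mathbf w=\mathbb E_m[wK_x]-\mathbb E_m[w]\,\mathbb E_m[K_x]. \tag{5}
$$

Taking $w=f(x)=\langle f,K_x\rangle$, and expanding the definition of $L$ in the same way, we find

$$
\begin{aligned}
L_{\mathbf x}&=\mathbb E_m[K_x\otimes K_x]-\mathbb E_mK_x\otimes\mathbb E_mK_x,\\
L&=\mathbb E[K_x\otimes K_x]-\mathbb EK_x\otimes\mathbb EK_x.
\end{aligned} \tag{6}
$$

Both operators are therefore self-adjoint and Hilbert–Schmidt. Their quadratic forms at $f$ are the sample variance and the variance of $f(x)$, so their spectra lie in $[0,\kappa^2]$.

**Lemma 4.** *Let $f_\rho\in\mathcal H_K$ and $\xi=m^{-2}S_{\mathbf x}^*D(\mathbf y-S_{\mathbf x}f_\rho)$. With confidence $1-\delta$, both of the following hold:*

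$$
\|L-L_{\mathbf x}\|_{HS}\le13\kappa^2\sqrt{c_\delta/m},\qquad\|\xi\|\le8\kappa M\sqrt{c_\delta/m}.
$$

*Proof.* Put $k=K_x/\kappa$ and $\varepsilon=(y-f_\rho(x))/M$. Then $\|k\|\le1$, $|\varepsilon|\le1$ and $\mathbb E[\varepsilon\mid x]=0$ almost surely. The random vector

$$
\zeta=(k\otimes k,\ k,\ \varepsilon k,\ \varepsilon)\in HS\oplus\mathcal H_K\oplus\mathcal H_K\oplus\mathbb R
$$

has norm at most 2, and its last two components have mean zero. Let $d_1,\dots,d_4$ be the norms of the components of $\mathbb E_m\zeta-\mathbb E\zeta$. Lemma 3 with $b=4$ gives $d^2:=\sum_j d_j^2\le32c_\delta/m$ with confidence $1-\delta$. By (6), (5) and the identity $u\otimes u-v\otimes v=(u-v)\otimes u+v\otimes(u-v)$,

$$
\|L-L_{\mathbf x}\|_{HS}\le\kappa^2(d_1+2d_2)\le\sqrt5\,\kappa^2d,\qquad\|\xi\|\le\kappa M(d_3+d_4)\le\sqrt2\,\kappa Md.
$$

Finally, $5\cdot32<13^2$ and $2\cdot32=8^2$. $\square$

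Part (i) of the next theorem contains the theorem of [3]. Part (ii) is an extension, and does not use Proposition 1.

**Theorem 5.** *Let $a\ge2\kappa^2$, let $\{g_\lambda\}$ satisfy (1), and let $f_\rho\in W_{\phi,R}$ for an index function $\phi$ covered by $p$. With confidence $1-\delta$, simultaneously for all $\lambda\in(0,a]$,*

$$
\|f_\rho-f_{\mathbf z}^\lambda\|\le\gamma R\,\phi(\lambda)+\Big(13\kappa^2\gamma_0R\,\ell+\frac{8\gamma_{-1}\kappa M}\lambda\Big)\sqrt{\frac{c_\delta}m}, \tag{7}
$$

*where one may take*

*(i) $\ell=2C$, if $\phi$ is of product form;*

*(ii) $\ell=p\,\phi(a)/\lambda$, in every case.*

*Proof.* We may assume that (1) also holds at $t=0$. Indeed, if $L_{\mathbf x}f=0$, then $f$ is constant on the sample, so $DS_{\mathbf x}f=0$ and $f\perp S_{\mathbf x}^*D\mathbf y$. Thus setting $g_\lambda(0)=0$ does not change $f_{\mathbf z}^\lambda$. Also, $r_\lambda(0)=1=\lim_{t\to0}r_\lambda(t)\le\gamma_0$.

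(i) Write $f_\rho=\phi(L)u$ with $\|u\|\le R$. Since $f_{\mathbf z}^\lambda=g_\lambda(L_{\mathbf x})(L_{\mathbf x}f_\rho+\xi)$,

$$
f_\rho-f_{\mathbf z}^\lambda=r_\lambda(L_{\mathbf x})\phi(L_{\mathbf x})u+r_\lambda(L_{\mathbf x})\big(\phi(L)-\phi(L_{\mathbf x})\big)u-g_\lambda(L_{\mathbf x})\xi. \tag{8}
$$

We have $\phi(t)\le\phi(\lambda)$ for $t\le\lambda$, and $\phi(t)\le(t/\lambda)^p\phi(\lambda)$ for $t\ge\lambda$. Hence, by (1),

$$
|r_\lambda(t)|\,\phi(t)\le\gamma\,\phi(\lambda),\qquad0\le t\le a. \tag{9}
$$

The spectra of $L$ and $L_{\mathbf x}$ lie in $[0,a/2]$, where $\phi$ is $\ell$-Lipschitz by Proposition 1. Applying (9), Proposition 2 and (1) to (8), we obtain

$$
\|f_\rho-f_{\mathbf z}^\lambda\|\le\gamma R\,\phi(\lambda)+\gamma_0R\,\ell\,\|L-L_{\mathbf x}\|_{HS}+\frac{\gamma_{-1}}\lambda\|\xi\|.
$$

Lemma 4, whose event does not depend on $\lambda$, now gives (7).

(ii) Put $h(t)=\phi(\max\{t,\lambda\})$. Since $0\le\phi\le h$, we can write $f_\rho=h(L)u'$ with $\|u'\|\le R$. The bound (9) remains true with $h(t)$ in place of $\phi(t)$. For $\lambda\le s<t\le a$, the covering condition gives

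$$
\phi(t)-\phi(s)\le\phi(t)\big(1-(s/t)^p\big)\le p\,\phi(a)\log\frac ts\le\frac{p\,\phi(a)}\lambda(t-s).
$$

So $h$ is $\ell$-Lipschitz on $[0,a]$, and the argument of (i) applies to $h$ and $u'$. $\square$

**Remark 1.** For $\lambda\le1$, part (i) gives (3) with the constants

$$
C_1'=\gamma R,\qquad C_2'=\sqrt{c_\delta}\,\big(26\kappa^2\gamma_0CR+8\gamma_{-1}\kappa M\big). \tag{10}
$$

Since $c_\delta\ge1$, we have $C_1'\le C_1$ and $C_2'\le C_2$. This proves (3)–(4), and the lower bound on $\lambda$ in (2) is not needed. Part (ii) gives (3) for every index function covered by $p$, with $26C$ replaced by $13p\,\phi(a)$ in (10).

The a priori parameter choice of [3] follows at once.

**Corollary 6.** *Under the assumptions of Theorem 5, let $\lambda_m\le\min\{1,a\}$ satisfy $\lambda_m\phi(\lambda_m)=m^{-1/2}$. Then, with confidence $1-\delta$ and the constants of Remark 1,*

$$
\|f_\rho-f_{\mathbf z}^{\lambda_m}\|\le(C_1'+C_2')\,\phi(\lambda_m).
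$$

*In particular, for $\phi(t)=t^r$ with $0<r\le p$, the error is $O\big(m^{-r/(2r+2)}\big)$.*

*Proof.* Substitute $1/(\lambda_m\sqrt m)=\phi(\lambda_m)$ into the bound of Remark 1. For $\phi(t)=t^r$, use part (ii) and $\lambda_m=m^{-1/(2r+2)}$. $\square$

**Remark 2.** The proof also avoids two difficulties in [3]. Inequality (5) of that paper is a Lipschitz estimate with the operator norm on both sides, which fails for general Lipschitz functions (see [15]). Proposition 2 has the Hilbert–Schmidt norm on the right, and Lemma 4 controls that norm. In addition, [3] intersects two events, each of confidence $1-\delta$, whereas here a single event suffices.

## 4. Illustrations

### 4.1. Standard regularization schemes

Three schemes are considered in [3]: Lavrentiev regularization, spectral cut-off, and twice iterated Lavrentiev regularization. They satisfy (1) with $\gamma_{-1}=1$, $1$ and $2$, respectively. Whenever $\gamma_{-1}\le3$, the last term of $C_2'$ is at most $24\kappa c_\delta M$. For all such schemes, (10) therefore yields the theorem of [3] exactly as printed.

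### 4.2. Academic example

We show that, in general, $\gamma_{-1}$ cannot be deleted from the last term of (4).

Let $X=\{0,1\}$ and $K(x,\bar x)=x\bar x$. Then $\kappa=1$, and we identify the function $x\mapsto cx$ in $\mathcal H_K$ with $c\in\mathbb R$. Take $M=\lambda=1$, $a=C=3$ and $\vartheta(t)=\psi(t)=t$, so that $c_\psi=1$.

Fix a large $m$. Let $\rho_X(\{1\})=1/m$, and let $y\in\{0,1\}$ with $\operatorname{Prob}\{y=1\mid x\}=m^{-3}x$. Then $f_\rho=m^{-3}$ and $L=(m-1)/m^2$, so $f_\rho\in W_{\phi,R}$ with $R=m/(m-1)^2$. The family

$$
g_\lambda(t)=t^{-1}\,1_{\{t\ge\lambda/(2m)\}}
$$

is a rescaled spectral cut-off. It has $\gamma_{-1}=2m$ and $\gamma_0=\gamma_p=1$ for every $p$. Put $\delta=m^{-3}/3$. Then $c_\delta=\log(6m^3)$, and (2) holds for large $m$.

With probability $m^{-3}(1-1/m)^{m-1}\ge m^{-3}/e>\delta$, the sample consists of one point $(1,1)$ and $m-1$ points $(0,0)$. In that case (5) gives

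$$
L_{\mathbf x}=\frac1{m^2}S_{\mathbf x}^*D\mathbf y=\frac{m-1}{m^2}\ge\frac1{2m}.
$$

Hence $f_{\mathbf z}^\lambda=1$, and the error equals $1-m^{-3}$. Without the factor $\gamma_{-1}$ in the last term of (4), the right-hand side of (3) would be

$$
2R+\frac{c_\delta}{\sqrt m}\big(26(3R+2m^{-2})+24\big)=O\Big(\frac{\log m}{\sqrt m}\Big),
$$

which is smaller than the error for large $m$.
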